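# An analysis of the perturbed greedy heuristic for linear inequalities and other independence systems

Claude

*Autonomous unpublished manuscript*

The greedy heuristic is analyzed when every weight is first divided by an independent uniform random number from $[1/K,1]$. For $K=\infty$ it satisfies, in expectation, an absolute constant fraction of the weight of any finite system of strict linear inequalities with nonzero coefficient vectors, whatever the dimension. The main theorem concerns independence systems that are supported by a matroid and obey a trace bound with exponent $\beta<1$. For these the fraction is at least $\kappa/(1+\Delta/K)$, where $\Delta$ is the density of the matroid and $\kappa>0$ depends only on the constants in the trace bound. Examples show that $\beta=1$ cannot be admitted and that the order $K/\Delta$ cannot be improved.

## 1. Introduction

Let $(E,\mathcal F)$ be an independence system on a finite nonempty set $E$ with positive weights $c(e)$, and let $F_0$ be an independent set of maximum weight. The greedy heuristic scans $E$ by decreasing weight and keeps each element that can be added to those kept before. Jenkyns [10] and Korte and Hausmann [11] showed that its worst ratio to $c(F_0)$ is the rank quotient of the system, which is at least $1/k$ for an intersection of $k$ matroids.

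Korte and Hausmann also showed that the rank quotient tends to zero for acyclic subgraphs [11, Theorem 2.4]. These are the solvable subsystems of inequalities $z_i<z_j$, so the heuristic has no constant guarantee for linear inequalities. We ask how far the scanning order must depart from the order of the weights to remove this failure, and for which independence systems a random departure suffices.

Fix $1<K\le\infty$. The *$K$-perturbed greedy heuristic* is the following.

```
begin
    for e ∈ E do draw U(e) uniformly from [1/K, 1], independently;
    F := ∅;
    for e ∈ E, by decreasing c(e)/U(e), do
        if F ∪ {e} ∈ 𝓕 then F := F ∪ {e};
end.
```

Its output $F_g$ is a maximal independent set. The same random priorities, with $K=\infty$, are used for sampling by Duffield, Lund and Thorup [6]. With equal weights the heuristic is the random priority rule of approval voting (see [2]). Randomization need not help: Dyer and Frieze [7] showed that a random order of the edges does not improve the worst ratio $1/2$ for matchings.

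Two notions describe the systems for which we prove that it does help. Let $M$ be a loopless matroid on $E$ with rank function $r$ and span operator $\operatorname{sp}$. We say that $M$ *supports* $\mathcal F$ if
$$F\in\mathcal F,\quad e\notin\operatorname{sp}(F)\implies F\cup\{e\}\in\mathcal F .$$
The *density* of $M$ is $\Delta=\max_{X\ne\emptyset}|X|/r(X)$.

A *trace* on $X\subseteq E$ is a set $F\cap X$ with $F$ maximal in $\mathcal F$. Put
$$Z(X)=\sum_{T\text{ a trace on }X}2^{-|T|}.$$
We say that $\mathcal F$ obeys a *trace bound* with *exponent* $\beta\ge0$ and constant $C\ge1$ if
$$Z(X)\le C^k\left(1+\frac{|X|}{k}\right)^{\beta k}\qquad\text{whenever } k\ge\max\{1,r(X)\}. \tag{1}$$
The right side increases with $k$, so it suffices to check nonempty $X$ and $k=r(X)$. Condition (1) mainly limits the number of small traces, and in this it resembles shallow-cell complexity [4].

Our main theorem says that support and a trace bound with $\beta<1$ imply
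$$\mathbb E\,c(F_g)\ \ge\ \frac{\kappa(\beta,C)}{1+\Delta/K}\;c(E).$$
Linear inequalities have $\beta=1/2$, while linear equations over the reals give a counterexample with $\beta=1$. We know of no published guarantee for a greedy scan of arbitrary linear inequalities beyond the rank quotient. Our constants are very small, and other simple algorithms satisfy half of the inequalities [1]. The result concerns the greedy heuristic itself, with an order that depends on the weights alone.

The basic tool is the following inequality. It says that a maximal independent set can contain much of a random sample only if it is large or there are many small traces. The proof uses the symmetrization idea of Vapnik and Chervonenkis [14]. We write $H$ for Shannon entropy with natural logarithms.

**Theorem 1.1.** *Let $S$ contain each $e\in E$ independently with probability $q(e)$. Let $F$ be a random maximal independent set and $\Psi$ a random subset of $E$, both of which may depend on $S$. Let $X$ be the union of $S$ and $L\ge2$ further copies of $S$, independent of each other and of $(S,F,\Psi)$. Then*
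$$\ln\frac{L+2}{4}\cdot\mathbb E|F\cap S\cap\Psi|\ \le\ 2L\,\mathbb E\,q(F)+\mathbb E\ln Z(X\cap\Psi)+H(\Psi).$$

**Proof.** Call the copies $S_1,\dots,S_L$, and let $\mu(e)$ count the sets among $S,S_1,\dots,S_L$ that contain $e$. Given $\mu$, the set $X$ is fixed, and the events $e\in S$ are independent with probabilities $\mu(e)/(L+1)$. For $T\subseteq X$ put $w(T)=(L+2)^{|T\cap S|}4^{-\mu(T)}$. Then
$$\mathbb E[w(T)\mid\mu]=\prod_{e\in T}(1+\mu(e))\,4^{-\mu(e)}\le2^{-|T|}.$$
With $\pi(\psi)=\Pr(\Psi=\psi)$, it follows that
$$\sum_\psi\frac{\pi(\psi)}{Z(X\cap\psi)}\sum_{T\text{ a trace on }X\cap\psi}w(T)$$
has expectation at most 1. Retain only the term $\psi=\Psi$, $T=F\cap X\cap\Psi$. Jensen's inequality gives
$$\mathbb E\ln w(F\cap X\cap\Psi)\le\mathbb E\ln Z(X\cap\Psi)+H(\Psi).$$
Finally,
$$\ln w(F\cap X\cap\Psi)\ge|F\cap S\cap\Psi|\ln\frac{L+2}4-\ln4\sum_{j=1}^L|F\cap S_j|,$$
and $\mathbb E|F\cap S_j|=\mathbb E\,q(F)$. ∎

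Section 2 establishes trace bounds for four special independence systems. Section 3 contains the main theorem and the examples that show its sharpness.

## 2. Trace bounds for some special independence systems

We begin with linear inequalities. We use the following consequence of McMullen's upper bound theorem [13]: a $k$-dimensional polytope with at most $N$ facets has at most
$$v(N,k)=2\sum_{j\le k/2}\binom Nj$$
vertices. The sampling step in the proof is due to Clarkson and Shor [5].

**Theorem 2.1.** *Let $\mathcal F$ consist of the solvable subsystems of $a_e\cdot z>b_e$, $e\in E$, where $a_e\in\mathbf R^d\setminus\{0\}$. Then $\mathcal F$ is supported by the linear matroid of the vectors $a_e$ and obeys (1) with $\beta=1/2$, $C=17$. The same holds for the system $a_e\cdot z\ge b_e$, $e\in E$.*

**Proof.** By Farkas' lemma, replacing every $a_e\cdot z\ge b_e$ by $a_e\cdot z>b_e-\varepsilon$, for small $\varepsilon>0$, does not change which subsystems are solvable. So we treat strict inequalities.

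If $e\notin\operatorname{sp}(F)$, some direction is orthogonal to all $a_f$, $f\in F$, and has positive product with $a_e$. Moving a solution of $F$ far in this direction solves $F\cup\{e\}$. This proves support.

Let $|X|=N$ and $r(X)=k\ge1$. If $N\le k+1$, then $Z(X)\le2^{k+1}\le17^k$, so assume $N>k+1$. The vectors $\hat a_e=(a_e,-b_e)$, $e\in X$, lie in a space of dimension $k+1$, in which we now work.

A maximal solvable subsystem has a solution lying on none of the hyperplanes $a_e\cdot z=b_e$, and it consists of all inequalities satisfied there. Hence every trace has the form $\{e\in X:\hat a_e\cdot y>0\}$, with $y$ in an open cell of the arrangement of the hyperplanes $\hat a_e^\perp$. This remains true after a small perturbation that makes any $k+1$ of the vectors linearly independent.

Consider the rays lying on exactly $k$ of the hyperplanes. The closure of every cell is a pointed cone and so contains such a ray. For a ray $y$, let $\ell(y)$ count the $e$ with $\hat a_e\cdot y>0$. The $2^k$ cells around $y$ contribute at most $(3/2)^k2^{-\ell(y)}$ to $Z(X)$. Therefore
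$$Z(X)\le(3/2)^k\sum_y2^{-\ell(y)}. \tag{2}$$

Choose a uniformly random subset $W\subseteq X$. Say that $y$ *survives* if $W$ contains its $k$ hyperplanes and none of the elements counted by $\ell(y)$. This has probability $2^{-k-\ell(y)}$.

If $|W|\le k$, at most two rays survive. If $|W|>k$ and some ray survives, then the cone $\{y:\hat a_e\cdot y\le0\text{ for }e\in W\}$ is pointed and full-dimensional. The surviving rays then give distinct vertices of its cross-section, a $k$-polytope with at most $N$ facets. In either case at most $v(N,k)$ rays survive. Taking expectations and using (2), we get $Z(X)\le3^kv(N,k)$.

With $u=k/(k+N)$,
$$v(N,k)\le2u^{-k/2}(1+u)^N\le2\exp(k)\,(1+N/k)^{k/2}.$$
Since $6\exp(1)<17$, the theorem follows. ∎

In the other three systems the number of all traces is at most exponential in the rank.

**Theorem 2.2.** *Each of the following independence systems is supported by the matroid indicated and obeys (1) with $\beta=0$.*

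(i) *The solvable subsystems of equations $a_e\cdot z=b_e$, $a_e\neq0$, over a field with $s$ elements, with the linear matroid of the $a_e$ and $C=s$.*

(ii) *The edge sets of the $s$-colourable subgraphs of a loopless graph, $s\ge2$, with the cycle matroid and $C=s$.*

(iii) *The satisfiable subsets of a set of nonempty Boolean clauses, with $C=2$ and the transversal matroid in which clauses are matched to distinct variables occurring in them.*

**Proof.** In each case a maximal independent set consists of all constraints satisfied by one assignment.

(i) Support follows as in Theorem 2.1. The equations satisfied in $X$ are determined by the values of $r(X)$ linear forms.

(ii) An edge joining two components of $F$ becomes properly coloured after a suitable cyclic shift of the colours on one component. The properly coloured edges of $X$ are determined by the colour differences modulo $s$ along a spanning forest of $X$.

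(iii) Let $F$ be satisfiable and $e\notin\operatorname{sp}(F)$. A maximum matching of $F\cup\{e\}$ matches $e$ to some variable $v$. Its remainder is a maximum matching of $F$ that misses $v$. Let $Q$ be the set of variables reachable from $v$ by alternating paths with respect to this remainder. There is no augmenting path, so each clause of $F$ containing a variable of $Q$ is matched into $Q\setminus\{v\}$. Starting from a solution of $F$, reset $v$ to satisfy $e$, and reset every other variable of $Q$ to satisfy its partner. This solves $F\cup\{e\}$.

By König's theorem, the incidences between $X$ and the variables are covered by $r(X)$ clauses and variables in total. Their truth values determine which clauses of $X$ are satisfied. ∎

## 3. The perturbed greedy heuristic for an arbitrary supported system

Throughout this section $M$ supports $\mathcal F$. We let $e$ *arrive* at time $T_e=U(e)/c(e)$, so that the heuristic scans $E$ in order of arrival. Let $R(t)=\{e:T_e\le t\}$. Let $B$ be the set of elements not spanned by those arriving before them. Then $B\cap R(t)$ is a basis of $R(t)$, and support gives
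$$B\subseteq F_g. \tag{3}$$

In Theorem 1.1, each sampled element of $F_g\cap\Psi$ gains about $\ln L$, and each unit of rank of $\Psi$ costs about $\beta\ln L$. We therefore look for a set $\Psi$ that is almost spanned by $B\cap\Psi$. A set fixed in advance need not have this property, because elements outside it may help to span it. So $\Psi$ will be random, and the first lemma serves to bound its entropy.

In any matroid, the *nullity* $\nu(Y)$ of a set is its size minus its rank. For an integer $m\ge1$, call $Y$ *$m$-redundant* if it can be partitioned into $m+1$ possibly empty parts, any $m$ of which together span $Y$.

**Lemma 3.1.** *The following hold in every matroid on $E$, loops being allowed.*

(i) *Every set $I$ has an $m$-redundant subset $Y$ with $\nu(Y)\ge\nu(I)-|I|/(m+1)$.*

(ii) *Let $S$ contain each $e$ independently with probability $q(e)$. If a random subset $Y$ of $S$ is always $m$-redundant, then its span has entropy at most $m(m+1)\,q(E)$.*

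**Proof.** (i) Choose $Y\subseteq I$ to maximize $(m+1)\nu(Y)-|Y|$. Comparison with $I$ gives the bound on $\nu(Y)$. Comparison with $Y\setminus D$ gives, for every $D\subseteq Y$,
$$|D|\le(m+1)\bigl(\nu(Y)-\nu(Y\setminus D)\bigr)=(m+1)\,r^*(D),$$
where $r^*$ is the rank function of the dual of the restriction to $Y$. By Edmonds' covering theorem [8], these inequalities imply that $Y$ splits into $m+1$ independent sets of the dual. The complement of each of them spans $Y$.

(ii) Give each subset $D$ of $E$ the mass $\prod_{e\in D}q(e)$, and give tuples of subsets the product mass. For a flat $\psi$, let $a(\psi)$ be the mass of the $m$-tuples whose union has span $\psi$. Then
$$\sum_\psi a(\psi)=\prod_e(1+q(e))^m\le\exp(m\,q(E)).$$

Let $\mathcal D_\psi$ be the set of $(m+1)$-tuples of pairwise disjoint sets, any $m$ of which together have span $\psi$. The mass of such a tuple is the probability that $S$ contains its union. So the probability $\pi(\psi)$ that $Y$ has span $\psi$ is at most the mass of $\mathcal D_\psi$.

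The Loomis–Whitney inequality [12] bounds the $m$th power of this mass by the product of the masses of the $m+1$ projections that omit one coordinate. (To apply it in Euclidean space, represent each subset by an interval whose length is its mass.) Each projection has mass at most $a(\psi)$. Thus $\pi(\psi)^{m/(m+1)}\le a(\psi)$, and Jensen's inequality gives
$$\frac1{m+1}\sum_\psi\pi(\psi)\ln\frac1{\pi(\psi)}\le\ln\sum_\psi\pi(\psi)^{m/(m+1)}\le m\,q(E).\qquad∎$$

Next we split $E$ into layers according to the time scale on which they become spanned. The construction is a nonlinear form of Fujishige's lexicographically optimal base [9].

The function $p_e(t)=\Pr(T_e\le t)$ is continuous, satisfies $p_e(t)\le c(e)t$, and reaches 1 at $t=1/c(e)$. On the interval $0<t\le1/c(e)$,
$$p_e(t)/t\ \text{ is nondecreasing}\qquad\text{and}\qquad p_e(t)\ge c(e)t-1/K. \tag{4}$$

Start with $A_0=\emptyset$ and $t_0=0$. Suppose that $A_{i-1}\ne E$ and that at $t=t_{i-1}$ the inequalities
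$$\sum_{e\in Y}p_e(t)\le r(A_{i-1}\cup Y)-r(A_{i-1}),\qquad\emptyset\ne Y\subseteq E\setminus A_{i-1}, \tag{5}$$
are all strict. This holds for $i=1$, since $M$ has no loops. Let $t_i>t_{i-1}$ be the first time at which one of them is tight. Let $E_i$ be a maximal tight set, and put $A_i=A_{i-1}\cup E_i$. Subtracting the equality for $E_i$ from the strict inequality for $E_i\cup Y$ shows that the supposition holds at the next step. Continue until $E$ is exhausted.

Let $M_i=(M|A_i)/A_{i-1}$, with rank function $r_i$ and rank $\rho_i=r_i(E_i)\ge1$. For $e\in E_i$ put $t(e)=t_i$ and $x(e)=p_e(t_i)$. Singletons in (5) show that $t(e)\le1/c(e)$. By construction,
$$x(Y)\le r_i(Y)\quad(Y\subseteq E_i),\qquad x(E_i)=\rho_i. \tag{6}$$
By submodularity, for all $W\subseteq E$ and $j\ge0$,
$$r(A_j\cup W)-r(A_j)\ge\sum_{i>j}r_i(W\cap E_i). \tag{7}$$
Finally, define
$$A(t)=\{e:t(e)\le t\},\qquad\Phi=\sum_i\frac{\rho_i}{t_i}=\int_0^\infty r(A(t))\,\frac{dt}{t^2}.$$

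**Lemma 3.2.** (i) *We have $c(E)\le(1+\Delta/K)\,\Phi$.*

(ii) *For $u\ge1$, the expected rank of $R(ut_i)\cap E_i$ in $M_i$ is at least $(1-\exp(-u))\rho_i$.*

(iii) *For $0<u\le1$, its expected nullity in $M_i$ is at most $u^2\rho_i/2$.*

**Proof.** (i) By (4), $c(e)\le(x(e)+1/K)/t(e)$. Now $\sum_ex(e)/t(e)=\Phi$, and
$$\sum_e\frac1{t(e)}=\int_0^\infty|A(t)|\,\frac{dt}{t^2}\le\Delta\Phi .$$

For (ii) and (iii) we use the clock argument of [3]. Let each $e\in E_i$ appear at an independent exponential time of rate $x(e)$. When the elements present have rank $j$, those outside their span have total rate at least $\rho_i-j$, by (6). So the expected rank at time $u$ is at least $(1-\exp(-u))\rho_i$. The same bound holds for a set $W$ containing each $e\in E_i$ independently with the larger probability $\min\{1,ux(e)\}$.

If $u\ge1$, then by (4) we can couple $W$ to lie inside $R(ut_i)\cap E_i$. This gives (ii). If $u\le1$, we can couple $W$ to contain this set. Nullity is monotone, and the expected nullity of $W$ is at most $(u-1+\exp(-u))\rho_i\le u^2\rho_i/2$. ∎

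The elements of $B$ are not sampled independently. The next lemma places most of them inside a small independent sample.

**Lemma 3.3.** *Let $0<\delta<1$. There are fixed deadlines $d(e)$ such that $S=\{e:T_e\le d(e)\}$ and $q(e)=\Pr(e\in S)$ satisfy, for every $e$ and every $A=A_j$,*
$$q(e)\le c(e)t(e)/\delta,\qquad q(A)\le r(A)/\delta,\qquad\mathbb E|(B\cap A)\setminus S|\le2\delta\,r(A).$$

**Proof.** By continuity there is a time $d'(e)$ with $\Pr(e\notin\operatorname{sp}R(d'(e)))=\delta$. Put $d(e)=\min\{d'(e),t(e)/\delta\}$. The first inequality is immediate.

The events $e\in S$ and $e\notin\operatorname{sp}(R(d(e))\setminus\{e\})$ are independent, the second has probability at least $\delta$, and together they imply $e\in B$. Hence $\delta q(A)\le\mathbb E|B\cap A|\le r(A)$.

For the third inequality we construct a small random set $Q=Q'\cup Q''$ with
$$e\in\operatorname{sp}\bigl(R(d(e))\cup Q\bigr)\qquad\text{for all }e\in A. \tag{8}$$
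Choose a basis of $A$ greedily, by nondecreasing $d'$. Let $Q'$ consist of its elements $f$ with $f\notin\operatorname{sp}R(d'(f))$. Then $\mathbb E|Q'|=\delta r(A)$. Each $e\in A$ is spanned by basis elements $f$ with $d'(f)\le d'(e)$, and hence by $R(d'(e))\cup Q'$.

For each $i\le j$, complete $R(t_i/\delta)\cap E_i$ to a spanning set of $M_i$ with as few elements as possible. Let $Q''$ collect the added elements. Lemma 3.2(ii) gives $\mathbb E|Q''|\le\exp(-1/\delta)\,r(A)\le\delta r(A)$. By induction on $i\le j$, the set $R(t_i/\delta)\cup Q''$ spans $A_i$. This proves (8).

The difference $r(R(t)\cup Q)-r(R(t))$ starts at a value at most $|Q|$, is nonnegative, and never increases with $t$. When an element of $(B\cap A)\setminus S$ arrives, its deadline has passed. So by (8) the first rank stays fixed, while the second increases. There are thus at most $|Q|$ such elements. ∎

We can now prove the main theorem.

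**Theorem 3.4.** *For all $0\le\beta<1$ and $C\ge1$ there is a constant $\kappa=\kappa(\beta,C)>0$ with the following property. Let $(E,\mathcal F)$ be supported by a loopless matroid of density $\Delta$ and obey (1). Then for all positive weights and all $1<K\le\infty$, the $K$-perturbed greedy heuristic satisfies*
$$\frac{\mathbb E\,c(F_g)}{c(F_0)}\ \ge\ \frac{\mathbb E\,c(F_g)}{c(E)}\ \ge\ \frac{\kappa}{1+\Delta/K}.$$

**Proof.** Put
$$\varepsilon=\frac{1-\beta}5,\qquad J=\varepsilon^{-3},\qquad\delta=\frac{\varepsilon}{2J},\qquad m=\lceil J/\varepsilon\rceil,$$
and take $S$ and $q$ from Lemma 3.3. Fix $t\ge t_1$, and write
$$A=A(t),\qquad A'=A(Jt),\qquad R=R(t/\varepsilon).$$
We shall use Lemma 3.1 in the matroid on $E$ with rank function $r(A\cup Y)-r(A)$. Its nullity is
$$\nu(Y)=|Y|+r(A)-r(A\cup Y).$$

*Step 1: a redundant subset of $B$ with large nullity.* Since $I=B\cap R$ is a basis of $R$ in $M$,
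$$\nu(I)=r(R)+r(A)-r(A\cup R)\ge r(A\cap R).$$
By (7), Lemma 3.2(ii) and $\exp(-1/\varepsilon)\le\varepsilon$, we obtain $\mathbb E\nu(I)\ge(1-\varepsilon)r(A)$. We now shrink $I$ three times.

First delete the elements outside $A'$. Submodularity and (7) give
$$\nu(I)-\nu(I\cap A')\le|I\setminus A'|-\bigl(r(A'\cup I)-r(A')\bigr)\le\sum_{t_i>Jt}\bigl(|I\cap E_i|-r_i(I\cap E_i)\bigr).$$
Here $I\subseteq R$ and $t/\varepsilon\le t_i$. By Lemma 3.2(iii), the expected loss of nullity is at most
$$\eta(t)=\sum_{t_i>Jt}\frac{\rho_i\,t^2}{2\varepsilon^2t_i^2}.$$

Next delete the elements outside $S$. Each deletion lowers $\nu$ by at most one, so by Lemma 3.3 the expected loss is at most $2\delta\,r(A')$.

At most $r(A')$ elements remain. Pass to an $m$-redundant subset $Y$ by Lemma 3.1(i), losing at most $r(A')/(m+1)$. Altogether $Y\subseteq B\cap S\cap A'$, and
$$\mathbb E\nu(Y)\ge(1-\varepsilon)\,r(A)-\eta(t)-\frac{2\varepsilon}J\,r(A'). \tag{9}$$

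*Step 2: the sampling inequality.* Let $\Psi=\operatorname{sp}(A\cup Y)$ and $k=r(\Psi)$. Then $1\le r(A)\le k\le r(A')$, and
$$|Y|-\beta k=(1-\beta)k-r(A)+\nu(Y)\ge\nu(Y)-\beta\,r(A). \tag{10}$$
The set $\Psi$ is the span of $Y$ in the matroid with nullity $\nu$. So Lemma 3.1(ii), applied to the sample $S\cap A'$, gives $H(\Psi)\le m(m+1)q(A')$.

Apply Theorem 1.1 to $S\cap A'$, $F_g$ and $\Psi$, and write $\lambda=\ln((L+2)/4)$. By (3), its left side is at least $\lambda\,\mathbb E|Y|$. On the right side, use (1) together with
$$\ln\Bigl(1+\frac{|X|}k\Bigr)\le\lambda+\ln4+\frac{|X|}{k(L+2)},\qquad\mathbb E|X|\le(L+1)\,q(A').$$
This yields
$$\mathbb E\ln Z(X\cap\Psi)\le\beta\lambda\,\mathbb Ek+r(A')\ln(4C)+q(A').$$
Put $C_1=\ln(4C)+(m^2+m+1)/\delta$, which does not depend on $L$. Since $q(A')\le r(A')/\delta$, we have shown that
$$\lambda\,\mathbb E(|Y|-\beta k)\le2L\,\mathbb E\,q(F_g\cap A')+C_1r(A').$$
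Insert (9), (10) and $1-\beta=5\varepsilon$. For every $t\ge t_1$ we get
$$\lambda\Bigl(4\varepsilon\,r(A(t))-\eta(t)-\frac{2\varepsilon}J\,r(A(Jt))\Bigr)\le2L\,\mathbb E\,q(F_g\cap A(Jt))+C_1r(A(Jt)). \tag{11}$$

*Step 3: summation over the time scales.* Integrate (11) over $t\ge t_1$ against $dt/t^2$. On this range,
$$\int r(A(t))\frac{dt}{t^2}=\Phi,\qquad\int r(A(Jt))\frac{dt}{t^2}\le J\Phi,\qquad\int\eta(t)\frac{dt}{t^2}\le\frac{\Phi}{2\varepsilon^2J}\le\varepsilon\Phi .$$
By Lemma 3.3,
$$\int q(F_g\cap A(Jt))\frac{dt}{t^2}\le\sum_{e\in F_g}\frac{J\,q(e)}{t(e)}\le\frac J\delta\,c(F_g).$$
Consequently
$$(\lambda\varepsilon-C_1J)\,\Phi\le\frac{2LJ}\delta\,\mathbb E\,c(F_g).$$
Choose $L$, depending only on $\beta$ and $C$, so that $\lambda\varepsilon\ge C_1J+1$. Lemma 3.2(i) then gives the theorem with $\kappa=\delta/(2LJ)$. ∎

Combining this with Section 2, we obtain:

**Corollary.** *There is an absolute constant $\kappa>0$ such that, for every positively weighted system of linear inequalities as in Theorem 2.1, in any dimension,*
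$$\mathbb E\,c(F_g)\ge\frac{\kappa\,c(E)}{1+\Delta/K}.$$
*In particular $\mathbb E\,c(F_g)\ge\kappa\,c(E)$ for $K=\infty$. The same bounds hold for the systems of Theorem 2.2, with $\kappa$ depending only on $s$ in cases (i) and (ii).*

We turn to sharpness. First, the range of $\beta$ cannot be enlarged.

**Theorem 3.5.** *For every integer $s\ge1$ there is an independence system, supported by a matroid and obeying (1) with $\beta=C=1$, such that for unit weights and every $K$,*
$$\mathbb E\,c(F_g)/c(F_0)<2/s.$$

**Proof.** Take the solvable subsystems of the real equations $jz=0$ for $1\le j\le s$ and $z=j$ for $1\le j\le s^2$. The uniform matroid of rank one supports this system. The maximal independent sets are pairwise disjoint, so $Z(X)\le1+|X|$.

The first equation scanned determines $F_g$, and it is homogeneous with probability $1/(s+1)$. Hence $\mathbb E|F_g|=2s/(s+1)$, whereas $|F_0|=s$. ∎

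Second, no other perturbation of the same size improves the order $K/\Delta$, even if it is chosen with full knowledge of the system. Call a scanning order *$K$-monotone* if $e$ precedes $f$ whenever $c(e)>Kc(f)$. The $K$-perturbed heuristic always uses such an order. The following example is that of [11, Theorem 2.4] with different weights.

**Theorem 3.6.** *For every finite $K>1$ and every $n\ge2$, there is a weighted system of strict linear inequalities of density $\Delta=1+n/2$ on which the greedy scan in every $K$-monotone order has ratio at most $4K/\Delta$.*

**Proof.** Give weight $2K$ to the inequalities $z_i<z_{i+1}$, $1\le i<n$. Give weight 1 to the inequalities $z_j<z_i$, $1\le i<j\le n$. The matroid is graphic, and any $n'$ unknowns carry at most $(n'-1)(1+n'/2)$ inequalities, with equality for $n'=n$. So $\Delta=1+n/2\le n$.

The scan accepts all the heavy inequalities and then rejects all the light ones. The light ones are solvable together. The ratio is therefore at most $2K(n-1)/\binom n2=4K/n$. ∎

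Thus, for linear inequalities of density at most $\Delta$, the best guarantee obtainable from random $K$-monotone orders is of order exactly $\min\{1,K/\Delta\}$. Two remarks complete the picture.

**Remark 3.7.** The distribution of the perturbation matters as well as its range. Let the $U(e)$ be independent positive variables with a common distribution function $G$. A constant guarantee, even for inequalities in one unknown, requires $G(u)/u$ to stay between two positive constants as $u\to0$.

To see this, take $z>0$ with weight 1, and $z<-j$ with weight $w$ for $1\le j\le N$. The first arrival decides between the values 1 and $Nw$. Given $0<\varepsilon<1$, choose $t,t'>0$ with $G(t)\le\varepsilon$ and $G(t')\ge1-\varepsilon$.

If $\liminf G(u)/u=0$, put $w=u/t'$ and $N=\lceil1/(\varepsilon w)\rceil$, with $u$ chosen so that $NG(u)\le\varepsilon$. If $\limsup G(u)/u=\infty$, put $w=u/t$ and $N=\lceil1/(\varepsilon G(u))\rceil$, with $u$ chosen so that $Nw\le\varepsilon$. In both cases one value is at most $\varepsilon$ times the other, and the heuristic obtains the smaller one with probability at least $1-2\varepsilon$. Its expected ratio is at most $3\varepsilon$.

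**Remark 3.8.** The proof of Theorem 3.4 uses only that $F_g$ is maximal and contains $B$. The bound therefore holds even for the lightest maximal independent set containing the random basis $B$. An argument that also exploits the other accepted elements might give a much better constant. We have not determined the best constant for linear inequalities.
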